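# To Round the Flow, Rotate the Links

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In traffic engineering with migration, each user attaches to a network through one of at most $k$ potential links. The paper that introduced this model proves that a greedy algorithm achieves a $1/k^2$ fraction of the optimal throughput. Its proof defines a random process, derandomizes it, and identifies the result with the algorithm. We replace these three steps with one observation: among the $k$ cyclic placements of a user's links, each edge to an earlier user is captured exactly once. This proves the same guarantee for the same algorithm by the pigeonhole principle. It also shows that trying $k$ placements per user, instead of $k!$, is enough. We then show that on directed networks, if the maximum flow being rounded is arbitrary, no deterministic rule that sees only the flow's link-to-link totals has a better ratio.

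## 1. INTRODUCTION

An operator who can move virtual machines or rehome edge links controls where traffic enters a network as well as how it is routed. The paper *To Change Traffic Engineering, Change the Traffic Matrix* [2] formalizes this as *traffic engineering (TE) with migration*. Its main guarantee, Theorem 5.2, concerns a greedy algorithm for users with at most $k$ potential links each. The theorem states that the algorithm is efficient for constant $k$ and approximates the maximum throughput with ratio $1/k^2$.

The algorithm is deterministic, but its analysis goes through random permutations and the method of conditional probabilities. We consider three questions:

- Can the guarantee be read directly from the greedy step?
- How many of the $k!$ choices in that step are needed?
- Could a better rounding of the same data improve the ratio?

A single count answers the first two. The $k$ cyclic choices partition the weight that is available at a step, so one of them collects at least a $1/k$ share. For the third, a two-user directed network shows that $1/k^2$ is the best ratio for deterministic rounding, as long as the algorithm may start from any maximum flow. The same example explains why we take Theorem 5.2 as the statement to prove, rather than the larger ratios discussed in Section 5.3 of [2].

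**Organization.** Section 2 gives the model. Section 3 presents the algorithm and the proof, and Section 4 shows the limits of the framework. Related work and conclusions follow in Sections 5 and 6.

## 2. TE WITH MIGRATION

We use the model of [2].

**Network and users.** The network has a node set $N$ and capacitated edges, which may be directed or undirected. Each user $u\in U$ has a nonempty set $L_u$ of uncapacitated *potential links* to nodes of $N$. Let $k=\max_u|L_u|$. We make every $|L_u|$ equal to $k$ by adding parallel copies of existing links, which changes no throughput. Each ordered pair of distinct users has a demand $d_{uv}\ge0$. All data are rational.

**Flows.** A *flow* assigns nonnegative amounts to paths between distinct users. It respects the edge capacities and sends at most $d_{uv}$ from $u$ to $v$. Users originate and receive traffic but do not relay it, so a path contains exactly two potential links, its first edge and its last. The total amount sent is the *sum of throughputs* (SoT).

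**Objective.** A *solution* is a set $T$ containing one potential link of each user. Let $\mathrm{SoT}(T)$ be the largest SoT of a flow that uses no potential link outside $T$, and let $OPT=\max_T\mathrm{SoT}(T)$. Let $OPT_f$ be the largest SoT when all potential links are available. Then $OPT_f\ge OPT$.

## 3. THE APPROXIMATION GUARANTEE

### 3.1 Algorithmic Framework

The approximation algorithms of [2] have four steps.

- **Step I: Relax.** Find a flow $f$ of value $OPT_f$.
- **Step II: Summarize.** Form the *link-2-link graph* $\widehat G=(\widehat V,\widehat E)$, whose vertices are the potential links. Join every two links of different users by an edge. Its weight is the amount that $f$ sends on paths with those two end links, in either direction.
- **Step III: Round.** Use $\widehat G$ to choose a solution $T^*$.
- **Step IV: Reroute.** Output $T^*$ and a flow attaining $\mathrm{SoT}(T^*)$.

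Steps I and IV are multicommodity-flow linear programs of polynomial size. They have one commodity for each ordered pair of available links of different users, and the commodities from $L_u$ to $L_v$ together carry at most $d_{uv}$.

For $X\subseteq\widehat V$, let $W(X)$ be the total weight of the edges with both ends in $X$. Then

$$
W(\widehat V)=OPT_f,\qquad \mathrm{SoT}(T)\ge W(T)\ \text{ for every solution }T. \tag{1}
$$

The equality holds because each path of $f$ is counted in one edge. For the inequality, keep only the paths of $f$ whose two end links lie in $T$.

### 3.2 The $1/k^2$-Approximation

The greedy algorithm of [2] performs Step III as follows.

- Start with empty sets $T_1,\dots,T_k$.
- Take the users in any order. A *placement* of user $u$ distributes its $k$ links among the $k$ sets, one link per set. Apply a placement that maximizes $\sum_iW(T_i)$.
- Let $T^*$ be a final set $T_i$ of largest weight.

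Number each user's links $1,\dots,k$. For $s=0,\dots,k-1$, *rotation $s$* is the placement that puts link $j$ in $T_{j+s}$ for every $j$, with indices taken modulo $k$.

**THEOREM 3.1.** *For every order of the users and every way of breaking ties, the greedy algorithm achieves*

$$\mathrm{SoT}(T^*)\ \ge\ OPT_f/k^2\ \ge\ OPT/k^2,$$

*and for fixed $k$ it runs in polynomial time. The same bound holds if it tries only rotations, and it then runs in polynomial time even when $k$ is part of the input.*

The first sentence is Theorem 5.2 of [2].

**PROOF.** The algorithm solves two linear programs and evaluates $k!$ placements per user, or $k$ if it tries only rotations. This gives the running times.

For the ratio, consider the turn of user $u$, and let $B_u$ be the total weight of the edges between $u$'s links and the links already placed. Say that a placement *captures* such an edge if it leaves both ends in one set. The placement increases $\sum_iW(T_i)$ by the weight it captures.

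An edge from $u$'s link $j$ to a link in $T_i$ is captured by exactly one rotation, namely $s\equiv i-j\pmod k$. So some rotation captures at least $B_u/k$, and the greedy choice captures no less. Each edge is counted in exactly one $B_u$, that of its later user. Hence

$$
W(T^*)\ \ge\ \frac1k\sum_iW(T_i)\ \ge\ \frac1{k^2}\sum_uB_u\ =\ \frac{W(\widehat V)}{k^2},
$$

and (1) gives the bound. □

### 3.3 What the Proof Removes

The framework, the relations (1), and the final choice of the heaviest set all come from [2]. The difference lies in the central inequality, $\sum_iW(T_i)\ge W(\widehat V)/k$. The proof in [2] obtains it in three steps:

1. It gives every user a uniformly random placement and computes the expected weight.
2. It invokes the method of conditional probabilities.
3. It asserts that the derandomized process is the greedy algorithm.

Checking the third step requires a further calculation about users who have not yet been placed. One must show that their conditional contribution does not depend on the current choice.

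The proof above needs none of these steps. It has no auxiliary process and never looks at a future user. It uses only that $j+s\equiv i\pmod k$ has exactly one solution $s$.

The count also gives a simpler implementation. At each user's turn, start $k$ counters at zero. Add the weight of each edge from link $j$ into $T_i$ to counter $(i-j)\bmod k$, and apply the rotation with the largest counter. One final pass over the edges computes the weights $W(T_i)$. Step III then takes $O(|\widehat V|+|\widehat E|)$ arithmetic operations, for every $k$.

## 4. DISCUSSION: LIMITS OF THE FRAMEWORK

This section is not needed for Theorem 3.1. It shows that on directed networks the ratio in that theorem cannot be raised, either for the greedy algorithm or for any other deterministic Step III that reads only $\widehat G$.

**THEOREM 4.1.** *Fix $k\ge2$ and a rule for Step III whose only input is $\widehat G$. There are a directed instance with two users and a valid output of Step I for which:*

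- *$\mathrm{SoT}(T^*)=OPT/k^2$, if the rule is deterministic;*
- *the expectation of $\mathrm{SoT}(T^*)$ is at most $(2/k^2-1/k^4)\,OPT$, if the rule is randomized.*

**PROOF.** User $A$ has potential links to nodes $a_1,\dots,a_k$, and user $B$ has potential links to nodes $b_1,\dots,b_k$. The only demand is $d_{AB}=k^2$. The network consists of the $k^2$ arcs $a_i\to b_j$. One arc, which we call *wide*, has capacity $k^2$, and the others have capacity $1$. Attaching the users at $a_i$ and $b_j$ gives throughput equal to the capacity of $a_i\to b_j$. Thus $OPT=k^2$.

Sending one unit on every arc meets the whole demand, so Step I may return this flow. Every edge of $\widehat G$ then has weight $1$, whichever arc is wide.

For a deterministic rule, let the wide arc be one that the rule does not select. The throughput is then $1$. For a randomized rule, let the wide arc be one that is selected with probability $p\le1/k^2$. The expected throughput is then $1+p(k^2-1)\le2-1/k^2$. □

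Section 5.3 of [2] proposes running MAX-2-AND algorithms in Step III. It reports ratios of $4/9$ and $0.874$ for $k=2$, of $1/(2k-2)$ for $k\ge3$, and of $1/k$ in general. Those algorithms approximate $\max_TW(T)$, which can be far below $OPT$. In our example the two values are $1$ and $k^2$.

For $k\ge2$, each reported ratio exceeds $2/k^2-1/k^4$, which equals $7/16$ at $k=2$. So on directed networks none of them is a throughput guarantee for the framework as stated.

The ratio $0.874$ also fails if the example with $k=2$ is made undirected. Every pair other than the wide one then includes a node whose network edges have total capacity $2$. The expected throughput is therefore at most $\frac14\cdot4+\frac34\cdot2=\frac58\,OPT$.

These conclusions use the freedom of Step I to return any maximum flow. They do not exclude better ratios from a different relaxation or a specially chosen flow.

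## 5. RELATED WORK

### 5.1 Traffic Engineering with Migration

The model, the link-2-link graph, the greedy algorithm and its $1/k^2$ guarantee are due to [2], which contains the only earlier proof of that theorem known to us. Keller, Schapira and Rexford [6] develop TE with migration for the edge links of ISP networks.

### 5.2 Greedy Assignment

The ingredients of our proof are classical, and our contribution is their use in this analysis. Charging each edge to its later endpoint is the standard analysis of greedy MAX-CUT, which goes back to Sahni and Gonzalez [7]. For $k=2$ our argument is essentially that one. The rotations are the usual cyclic decomposition of $K_{k,k}$ into perfect matchings. Once placements are restricted to rotations, capturing an edge amounts to satisfying a two-variable linear equation modulo $k$. It is folklore that a greedy assignment satisfies a $1/k$ share of such equations. Andersson, Engebretsen and Håstad [1] give stronger algorithms for that problem.

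Building $T_1,\dots,T_k$ is a multidimensional assignment problem with pairwise costs, for which Bandelt, Crama and Spieksma [3] study heuristics that add one part at a time. As in that work, the best of all $k!$ placements can be found by bipartite matching, a subroutine that rotations make unnecessary here. Averaging and cyclic partitions also appear in the analysis of assignment heuristics by Gutin, Goldengorin and Huang [4].

Finally, choosing one link per user independently and uniformly gives expected weight $W(\widehat V)/k^2$. This textbook rule can be derandomized by conditional expectations, or equivalently by reweighting in the style of Johnson [5]. That route leads to a different algorithm, so it does not establish the guarantee for the greedy algorithm of [2].

## 6. CONCLUSIONS AND FUTURE WORK

The $1/k^2$ guarantee follows from two uses of the pigeonhole principle, one over $k$ rotations and one over $k$ candidate solutions. The argument covers the original algorithm and a variant whose rounding step takes linear time. By Theorem 4.1, a better deterministic guarantee on directed networks must either choose the initial flow more carefully or use information that the link-2-link graph discards. We do not address such algorithms here, nor the congestion objective also studied in [2].
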